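# On the ∃ℝ-Completeness of Interim Envy-Freeness with Agent or Item Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lottery over allocations is *interim envy-free* (iEF) if no agent, having seen her own share, expects another agent to have a better one. Caragiannis, Kanellopoulos, and Kyropoulou combined iEF with payments. They asked for the complexity of subsidy minimization and of rent division when payments are attached either to agents or to items. We show that, for exactly iEF lotteries over matchings of $n$ items to $n$ agents, all four problems are complete for the existential theory of the reals. Approximating the minimum subsidy within a factor $2^{n^c}$ is already $\exists\mathbb R$-hard for every constant $c$. So is deciding whether a given rent has any iEF division into non-negative shares. Every real algebraic number can be forced into the field generated by the payments, even in approximately optimal solutions. We also settle the price of iEF for the average Nash social welfare under additive valuations, previously known to lie between $\Omega(\sqrt n)$ and $n$. It is $(1-o(1))n$ in general and $(1/2\pm o(1))n$ in matching instances.

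## 1 Introduction

Flatmates who disagree about rooms have two familiar remedies. They can adjust their shares of the rent, or they can draw lots. The first remedy is well understood: one picks a matching of maximum total value and finds the best envy-free payments by linear programming [11, 12]. The second calls for a notion of fairness for lotteries. Interim envy-freeness [17] evaluates a lottery at the moment when each agent knows her own item and nothing else. Given this information, she should not prefer the random item of any other agent.

Caragiannis, Kanellopoulos, and Kyropoulou [8] showed that the two remedies together can do much better than money alone. They considered three kinds of payments. An *A-payment* is fixed for each agent, a *B-payment* is fixed for each item, and a *C-payment* may depend on the whole outcome. The first two are the easiest to use, since they amount to a list of $n$ numbers. The linear programs of [8] cover only C-payments, and that paper ends by asking about the complexity of the other two kinds.

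We show that A- and B-payments can express arbitrary systems of polynomial equations. The following example illustrates two ingredients of the proof.

**Example 1.1.** Consider four agents with the following values.

| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| agents 1, 2 | 2 | 2 | 3 | 1 |
| agents 3, 4 | 0 | 0 | 4 | 4 |

Give $a$ and $b$ to agents 1 and 2. Give $c$ to agent 3 and $d$ to agent 4 with probability $q$, and swap these two items otherwise. Agents 1 and 2 value the two random items at $1+2q$ and $3-2q$, so each of them needs a subsidy of $|2q-1|$. Thus, a payment can measure a probability.

One might try to appease agent 1 by sometimes giving her $c$. If the A- or B-payments differ by less than 1, no iEF lottery does so. The reason is that identical agents must have equal utility in *every* outcome (Lemma 3.1), and only $a$ and $b$ allow this. Thus, agents can watch items that they can never receive.

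### 1.1 Overview and significance of our contribution

Our main results concern matching instances and exact iEF. Each of the following holds both for A-payments and for B-payments.

- Subsidy minimization and utility maximization, the rent division problem of [8], are $\exists\mathbb R$-complete. For the latter, in which rent shares must be non-negative, even feasibility is $\exists\mathbb R$-complete (Theorem 4.6).
- For every constant $c$, approximating the minimum subsidy within a factor $2^{n^c}$ is $\exists\mathbb R$-hard (Theorem 4.7).
- For every real algebraic number $\alpha$ and every $\rho\ge1$, there is an instance with rational values in which every $\rho$-approximate solution of subsidy minimization needs $\alpha$. Its payments generate a field that contains $\alpha$, and so do its probabilities. The number of agents does not depend on $\rho$ (Theorem 4.8).

With C-payments, both problems are in NP and rational numbers suffice (Lemma 4.5). Hence, unless $\mathrm{NP}=\exists\mathbb R$, the simpler payment schemes give strictly harder problems. The third result needs no complexity assumption. It shows that any method that outputs rational A- or B-payments, such as a vertex of a rational linear program, can overpay by an unbounded factor on instances with a fixed number of agents.

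The same ingredients answer a second question of [8], which bounds the price of iEF for the average Nash social welfare between $\Omega(\sqrt n)$ and $n$. We show that the upper bound cannot be improved even by a constant factor (Theorem 5.1). For matching instances, the price lies between $n/2-O(\log n)$ and $(n+1)/2$ (Theorem 5.2).

### 1.2 Further related work

Subsidy minimization for deterministic allocations is studied in [12, 5, 7]. When there are more houses than agents, it is NP-complete even for binary values [9]. Panchapakesan and Vaish [18] combine subsidies with ex-ante and ex-post guarantees. Caragiannis, Hansen, and Rathi [6] study the complexity of ex-ante envy-free and efficient lotteries. Li, He, and Li [15] prove NP-completeness for decomposing a random assignment so as to limit the probability of envy. None of these results concerns interim constraints with payments.

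Completeness for $\exists\mathbb R$ is known in fair division for consensus halving [10], where the valuations themselves are non-linear. Our input is a table of numbers, and the non-linearity comes from conditioning.

We reduce from the problem ETR-INV of Abrahamsen, Adamaszek, and Miltzow [1], and we use the universality result of [2]. The idea of encoding real variables as probabilities of events appears in $\exists\mathbb R$-hardness proofs for probabilistic logics [16, 13]. Those logics can compare probabilities of arbitrary Boolean combinations of events. Here, a probability can only be compared with the difference between the payments of the observer and the observed. Our event networks, which capture this restriction, are modelled on the interim envy graph of [8]. Lemma 3.1 applies a classical fact about conditional expectations and is close in spirit to Aumann's agreement theorem [3]. Prices of fairness for indivisible goods are also studied in [4, 14].

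## 2 Preliminaries

There are $n$ agents and a set $\mathcal I$ of items. Agent $i$ has an additive valuation $v_i$ with non-negative rational values and $v_i(\mathcal I)>0$. A lottery $Q$ over partitions $A=(A_1,\dots,A_n)$ of the items is *iEF* if
$$v_i(S)\ge \mathbb E[v_i(A_k)\mid A_i=S]$$
for all agents $i,k$ and every bundle $S$ that $i$ gets with positive probability. Summing over $k$ gives $v_i(S)\ge v_i(\mathcal I)/n$. That is, every allocation in the support is *proportional* [8].

A *matching instance* has $n$ items. Whenever payments are involved, we consider lotteries over perfect matchings, as in the linear programs of [8]. In matching $b$, agent $i$ gets item $b(i)$ and payment $p_i(b)$. The pair $(Q,p)$ is *iEF* if
$$\mathbb E\big[v_i(j)+p_i(b)\mid b(i)=j\big]\ \ge\ \mathbb E\big[v_i(b(k))+p_k(b)\mid b(i)=j\big] \tag{1}$$
for all agents $i,k$ and every item $j$ that $i$ gets with positive probability.

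A-payments have the form $p_i(b)=p_i$, B-payments have the form $p_i(b)=p(b(i))$, and C-payments are unrestricted. The *spread* of a vector of A- or B-payments is its largest entry minus its smallest. Condition (1) is unaffected by adding a constant to all payments, or to all values of one agent.

The two optimization problems of [8] ask for an iEF pair.

- In *subsidy minimization*, payments are non-negative and their expected sum is minimized.
- In *utility maximization*, payments are non-positive, their expected sum is $-R$ for a given rent $R$, and $\min_i\mathbb E[v_i(b(i))+p_i(b)]$ is maximized.

The decision versions ask whether some feasible solution meets a given rational threshold.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP and is contained in PSPACE. An *ETR-INV system* is a set of equations of the forms
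$$x=1,\qquad x+y=z,\qquad x\cdot y=1,$$
with all variables restricted to $[1/2,2]$. We use two known facts.

**Theorem 2.1** ([1, Theorem 7]). *Deciding whether an ETR-INV system has a solution is $\exists\mathbb R$-complete.*

**Theorem 2.2** ([2, Corollary 2]). *For every real algebraic number $\alpha$, some ETR-INV system has a solution in $\mathbb Q(\alpha)$ and has none in any field that does not contain $\alpha$.*

## 3 Interim envy-freeness with identical agents

Two agents with the same valuation are called *twins*. Between twins, interim envy-freeness implies ex-post envy-freeness.

**Lemma 3.1.** *In an iEF pair with A- or B-payments, twins have the same utility (value plus payment) in every matching in the support. The same holds for iEF lotteries without payments in general instances.*

*Proof.* Let $X$ and $Y$ be the utilities of twins $i$ and $k$. Then $X$ is a function of $b(i)$ and $Y$ is a function of $b(k)$. Condition (1) says that
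$$X\ge\mathbb E[Y\mid b(i)]\qquad\text{and}\qquad Y\ge \mathbb E[X\mid b(k)].$$
Taking expectations gives $\mathbb E[X]=\mathbb E[Y]$, so both inequalities are equalities on the support. Therefore
$$\mathbb E[XY]=\mathbb E\big[X\cdot\mathbb E[Y\mid b(i)]\big]=\mathbb E[X^2],$$
and likewise $\mathbb E[XY]=\mathbb E[Y^2]$. It follows that $\mathbb E[(X-Y)^2]=0$. For general instances, condition on bundles instead of items. ∎

## 4 Computing interim envy-free lotteries with payments

All our lower bounds for payments follow from one construction.

**Theorem 4.1.** *Given an ETR-INV system $\Phi$ and an integer $\Lambda\ge28$ in binary, one can construct in polynomial time a matching instance with $n=O(|\Phi|)$ agents, where $n$ does not depend on $\Lambda$. The following hold both for A-payments and for B-payments.*

*(i) If $\Phi$ has a solution, there is an iEF pair with all payments in $[0,4]$.*

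*(ii) Every iEF pair of spread less than $\Lambda$ yields a solution of $\Phi$. In this solution, each variable equals a difference of two payments, and also equals four times the probability of some set of matchings.*

We translate $\Phi$ into an intermediate problem in Section 4.1 and then into a matching instance in Section 4.2. The consequences are derived in Section 4.3.

### 4.1 Event networks

An *event network* is a directed multigraph without loops in which some nodes are marked as *sure* and each arc is labelled by an affine function $\ell(q)$. A *solution* consists of a finite probability space and, for each node $i$, a real *potential* $\pi_i$ and an event $E_i$ of positive probability. The event of a sure node must be the whole space. Every arc $(i,k)$ with label $\ell$ must satisfy
$$\ell\big(\Pr[E_k\mid E_i]\big)\ \le\ \pi_i-\pi_k. \tag{2}$$
A solution is *tame* if all potentials lie in $[-2,2]$ and all events $E_i$ have probability at least $1/16$.

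**Lemma 4.2.** *Given $\Phi$, one can construct in polynomial time an event network of size $O(|\Phi|)$, without parallel arcs and with labels that map $[0,1]$ into $[-24,24]$, such that:*

*(a) if $\Phi$ has a solution, the network has a tame solution;*

*(b) every solution of the network yields a solution of $\Phi$ in which each variable equals a difference of two potentials, and also equals $4\Pr[E_k]$ for some node $k$.*

*Proof.* For each original variable $y$, add a new variable $y'$ and the equation $y'\cdot y=1$. This does not constrain the original variables, since $[1/2,2]$ is closed under inversion. We allow parallel arcs until the last step.

*Variables.* Create a sure node $o$ and a sure node $x$ for each variable $x$. Only differences of potentials matter, so we normalize $\pi_o=0$ and read $\pi_x$ as the value of $x$. An arc $(x,o)$ labelled $1/2$ and an arc $(o,x)$ labelled $-2$ express $\pi_x\in[1/2,2]$. For an equation $x=1$, add two more such arcs, labelled $1$ and $-1$.

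To *attach* a node to a sure node $s$ means to create a new node $e$ that is not sure, together with arcs $(s,e)$ and $(e,s)$ labelled $0$. These arcs express $\pi_e=\pi_s$.

*Midpoints.* Let $s_1,s_2,s_3$ be sure nodes, not necessarily distinct, and let $\lambda_1,\lambda_2,\lambda_3\in\{1,2,3\}$. Indices are taken modulo 3. A *triangle* on these nodes consists of the following, for each $t$:

- a node $e_t$ attached to $s_t$, whose event we call $T_t$;
- two arcs $(s_t,e_t)$ labelled $2q-1$ and $1-2q$, which express $\Pr[T_t]=1/2$;
- an arc $(e_t,e_{t+1})$ labelled $(36q-12)/\lambda_t$.

With $q_t=\Pr[T_{t+1}\mid T_t]$, the last arc expresses
$$36q_t-12\le\lambda_t(\pi_{s_t}-\pi_{s_{t+1}}). \tag{3}$$
By inclusion–exclusion,
$$1\ge\Pr[T_1\cup T_2\cup T_3]\ge \tfrac32-\tfrac12(q_1+q_2+q_3),$$
so $q_1+q_2+q_3\ge1$. Summing (3) over $t$ now gives
$$\sum_t\lambda_t(\pi_{s_t}-\pi_{s_{t+1}})\ge0. \tag{4}$$

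Conversely, suppose that the potentials lie in $[-2,2]$ and satisfy (4) with equality. Define $q_t$ by equality in (3). These three numbers are non-negative and sum to 1. Pick $t$ with probability $q_t$ and toss a fair coin. On heads, let exactly $T_t$ and $T_{t+1}$ occur. On tails, let only $T_{t+2}$ occur. Each event then has probability $1/2$, and $\Pr[T_t\cap T_{t+1}]=q_t/2$. So all arcs of the triangle are satisfied.

For $\lambda=(2,3,1)$, the left-hand side of (4) is $\pi_{s_1}+\pi_{s_2}-2\pi_{s_3}$. For $\lambda=(2,1,3)$, it is the negative of this. Two triangles therefore express the midpoint equation $\pi_{s_1}+\pi_{s_2}=2\pi_{s_3}$.

*Addition and negation.* To express $\pi_x+\pi_y=\pi_z$ for sure nodes $x,y,z$, create a sure node $c$ and impose
$$\pi_x+\pi_y=2\pi_c\qquad\text{and}\qquad\pi_o+\pi_z=2\pi_c.$$
Do this for every addition in $\Phi$. For every variable $x$, also create a sure node $\bar x$ and impose $\pi_x+\pi_{\bar x}=2\pi_o$, so that $\pi_{\bar x}=-\pi_x$.

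*Inversion.* For an equation $x\cdot y=1$, create a sure node $d$ and impose $\pi_y+\pi_{\bar x}=\pi_d$. Attach nodes $e,f,f'$ to $o,x,\bar x$, respectively, and call their events $E,F,F'$. Add the following five arcs.

| arc | label | constraint (2) |
|---|---|---|
| $(\bar y,e)$ | $-4q$ | $\Pr[E]\ge \pi_y/4$ |
| $(e,f)$ | $-4q$ | $\Pr[F\mid E]\ge \pi_x/4$ |
| $(x,f)$ | $16q-1$ | $\Pr[F]\le 1/16$ |
| $(e,f')$ | $4-4q$ | $\Pr[F'\mid E]\ge 1-\pi_x/4$ |
| $(d,f')$ | $4q+1/4$ | $\Pr[F']\le \pi_y/4-1/16$ |

In any solution,
$$\frac{\pi_x\pi_y}{16}\le\Pr[E\cap F]\le\frac1{16}
\qquad\text{and}\qquad
\frac{\pi_y}{4}-\frac{\pi_x\pi_y}{16}\le\Pr[E\cap F']\le\frac{\pi_y}{4}-\frac1{16}.$$
Hence $\pi_x\pi_y=1$. The first chain is then tight, which forces $\Pr[E]=\pi_y/4$.

Conversely, suppose that $\pi_x\pi_y=1$. Take an event $E$ of probability $\pi_y/4$. Split it into an event $F$ of probability $1/16$ and an event $F'$ of probability $\pi_y/4-1/16\ge1/16$. All five constraints then hold with equality.

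*The whole network.* We have shown that the potentials of any solution solve $\Phi$. Every original variable plays the role of $y$ in some inversion, so (b) follows.

For (a), a solution of $\Phi$ determines all potentials, and they lie in $[-2,2]$. Take the product of the probability spaces described for the individual triangles and inversions. Every arc between two non-sure nodes stays within one of these gadgets, so this is a tame solution.

Finally, parallel arcs only leave sure nodes. Replace each arc $(s,k)$ that leaves a sure node by a path through a new sure node $s'$. The arc $(s,s')$ gets label $0$, and $(s',k)$ gets the old label. The two new constraints imply the old one, and any old solution extends by $\pi_{s'}=\pi_s$. The bound on the labels holds by inspection. ∎

### 4.2 From networks to matching instances

We first extend the network of Lemma 4.2. Add a sure node $w$ with an arc labelled $\Lambda(1-16q)$ to every other node. Its purpose is to rule out events of probability zero. Then give every ordered pair of distinct nodes that has no arc an arc labelled $-4$. A tame solution extends to this network by setting $\pi_w=2$.

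Let $m$ be the number of nodes, and let $\ell_{ik}$ be the label of arc $(i,k)$. On $[0,1]$, we have $|\ell_{ik}|\le15\Lambda$ for all arcs, and $\ell_{ik}\le\Lambda-4$ when $i\ne w$.

**Agents and items.** Node $k$ has the set of *states* $S_k=\{1\}$ if it is sure, and $S_k=\{0,1\}$ otherwise. It is represented by a *block* with $2|S_k|+1$ items and equally many agents.

- The items are a pair $g^+_{k,\sigma},g^-_{k,\sigma}$ for each state $\sigma\in S_k$, and one *dud* $z_k$.
- The agents are two *observers*, who are twins, and $2|S_k|-1$ *fillers*.

Thus $n\le5m$.

**Values.** A filler has value $n\Lambda$ for each item of her block and value 0 for all other items.

Number the pairs $(k,\sigma)$ by distinct integers $r(k,\sigma)\in\{1,\dots,2m\}$, and let $U=(64m+15)\Lambda$. The observers of block $i$ have the following values.

| item | value |
|---|---|
| $g^\pm_{i,\sigma}$ | $(1-\sigma)\Lambda$ |
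| $g^\pm_{k,\sigma}$, for $k\ne i$ | $\ell_{ik}(\sigma)\pm32\Lambda\, r(k,\sigma)$ |
| $z_k$, for every $k$ | $-3U-\Lambda\, r(k,1)$ |

In the actual instance we add $4U$ to these values, which makes them non-negative. This does not affect (1), so we calculate with the table. We need two properties of it.

**(P1)** The values of two distinct items differ by at least $\Lambda$, unless the items are $g^+_{i,\sigma}$ and $g^-_{i,\sigma}$ for some $\sigma$.

Indeed, each value in the first two rows is within $15\Lambda$ of a multiple of $32\Lambda$. This multiple is 0 in the first row, and the multiples in the second row are non-zero and distinct. All these values lie in $[-U,U]$. The duds have values below $-3U$ that are at least $\Lambda$ apart.

**(P2)** For $k\neq i$, the average value of $g^+_{k,\sigma}$ and $g^-_{k,\sigma}$ is $\ell_{ik}(\sigma)$.

**Lemma 4.3.** *If the network has a tame solution, the instance has an iEF pair with all payments in $[0,4]$, both for A-payments and for B-payments.*

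*Proof.* Sample a point of the probability space. Let $\sigma_k=1$ if $E_k$ occurs, and let $\sigma_k=0$ otherwise. In each block $k$, give $g^+_{k,\sigma_k}$ and $g^-_{k,\sigma_k}$ to the two observers in uniformly random order. Match the remaining items of the block to its fillers uniformly at random. Each of these choices uses fresh randomness.

Assign the payment $\pi_k+2$ to every agent, or to every item, of block $k$. Agents only get items of their own block, so the two kinds of payments coincide.

A filler is indifferent between her outcome and that of anyone in her block. She does not envy anyone else, since $n\Lambda\ge4$.

Now consider an observer of block $i$, and condition on her getting $g^+_{i,\sigma}$ or on her getting $g^-_{i,\sigma}$. Her value is $(1-\sigma)\Lambda\ge0$, and the sign of her item carries no information about the other blocks. We compare her with each other agent.

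- The other observer of block $i$ has the same value and payment.
- Any filler holds a dud with conditional probability at least $1/3$. The expected value of the filler's item is thus at most $\frac23U-U\le-4$, while payments differ by at most 4.
- By (P2), the item of an observer of block $k\ne i$ has expected value $\ell_{ik}(\Pr[E_k\mid\sigma_i=\sigma])$. If $\sigma=1$, condition (1) is exactly (2). If $\sigma=0$, then $i\ne w$, so this value is at most $\Lambda-4$, while her own value is $\Lambda$.

Hence (1) holds in all cases. ∎

**Lemma 4.4.** *Every iEF pair with A- or B-payments of spread less than $\Lambda$ yields a solution of the network. Its probability space is the lottery, and its potentials are entries of the payment vector.*

*Proof.* We first show that every agent stays in her block. Suppose that a filler gets an item outside her block with positive probability. Her value for this item is 0, and her value for all items together is at least $3n\Lambda$. Averaging (1) over all $n$ agents shows that her payment exceeds the smallest payment by at least $3\Lambda$, a contradiction.

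By Lemma 3.1, the two observers of block $k$ have equal utility in every matching in the support. Their values therefore differ by less than $\Lambda$. By (P1), they hold $g^+_{k,\sigma_k}$ and $g^-_{k,\sigma_k}$ for some state $\sigma_k=\sigma_k(b)$. So their values are equal, and hence their payments are equal too.

Next, we show that this common payment does not depend on the matching. This is immediate for A-payments. For B-payments, let $j$ be an item of block $k$ with the smallest payment. If $j$ always goes to an observer, the common payment is always $p(j)$. Otherwise, some filler of block $k$ gets $j$ with positive probability. She values all items of the block equally, and these items are held exactly by the agents of the block. Averaging (1) over these agents shows that $p(j)$ is at least the average payment in the block. So all items of the block have the same payment.

Let $\pi_k$ be the payment of the observers of block $k$, and let $E_k$ be the event $\sigma_k=1$. For a sure node, this event is the whole space.

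Consider an arc $(i,k)$ with $\Pr[E_i]>0$, and fix an observer of block $i$. The event $E_i$ occurs exactly when she gets $g^+_{i,1}$ or $g^-_{i,1}$, and she values both at 0. Average her constraints (1) over these items, weighted by their probabilities, and over the two observers of block $k$. By (P2), and since $\ell_{ik}$ is affine,
$$\pi_i\ \ge\ \mathbb E[\ell_{ik}(\sigma_k)\mid E_i]+\pi_k\ =\ \ell_{ik}\big(\Pr[E_k\mid E_i]\big)+\pi_k .$$
This is (2).

It remains to show that every event has positive probability. The node $w$ is sure, so the last inequality applies to $i=w$. It gives
$$\Lambda(1-16\Pr[E_k])\le\pi_w-\pi_k<\Lambda$$
for every $k\ne w$. Hence $\Pr[E_k]>0$. ∎

Theorem 4.1 follows from Lemmas 4.2, 4.3, and 4.4.

### 4.3 Subsidy minimization and utility maximization

We begin with the upper bounds.

**Lemma 4.5.** *In matching instances, the decision versions of both problems are in $\exists\mathbb R$ for A- and B-payments. For C-payments they are in NP, and every yes-instance has a rational solution.*

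*Proof.* Take a solution that meets the threshold and fix its payments. After multiplying (1) by $\Pr[b(i)=j]$, all requirements are linear in the probabilities $Q(b)$. Apart from non-negativity, there are at most $N=n^3+n+2$ of them. A basic feasible solution therefore has at most $N$ matchings in its support.

For A- and B-payments, introduce real variables for the $n$ payments, for $N$ probabilities, and for the entries of $N$ permutation matrices. The matrices are described by their row and column sums and by the equation $\xi^2=\xi$ for each entry $\xi$. All requirements are then polynomial constraints of polynomial total size.

For C-payments, guess the support and substitute $t_i(b)=Q(b)p_i(b)$, as in [8]. This gives a linear system of polynomial size with the strict inequalities $Q(b)>0$. Its feasibility can be decided in polynomial time, and it has a rational solution if it has any. ∎

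**Theorem 4.6.** *In matching instances, with either A-payments or B-payments, the decision versions of subsidy minimization and utility maximization are $\exists\mathbb R$-complete. So is deciding whether utility maximization has a feasible solution.*

*Proof.* Every feasible solution of utility maximization has objective value at least $-R$, so feasibility is a special case of the decision version. Membership thus follows from Lemma 4.5.

For hardness, we use Theorem 2.1 and apply Theorem 4.1 with $\Lambda=28n$.

If $\Phi$ has a solution, a total subsidy of $4n$ suffices. Conversely, non-negative payments of total at most $4n$ have spread less than $\Lambda$, so they yield a solution of $\Phi$.

For utility maximization, let $R=4n$. If $\Phi$ has a solution, take an iEF pair with payments in $[0,4]$ and let $P$ be their sum. Subtracting $(P+R)/n\ge4$ from each payment gives a feasible solution. Conversely, the payments of any feasible solution lie in $[-R,0]$, so they yield a solution of $\Phi$. ∎

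**Theorem 4.7.** *Fix a positive integer $c$. In matching instances, with either A-payments or B-payments, it is $\exists\mathbb R$-hard to distinguish a minimum subsidy of at most $4n$ from one of more than $2^{n^c}\cdot4n$.*

*Proof.* Apply Theorem 4.1 with $\Lambda=28n\cdot2^{n^c}$, which has polynomially many bits. If $\Phi$ has a solution, a subsidy of $4n$ suffices. Otherwise, every iEF pair has spread at least $\Lambda$, and the sum of non-negative payments is at least their spread. ∎

**Theorem 4.8.** *For every real algebraic number $\alpha$ there is an $n$ such that, for every $\rho\ge1$, some matching instance with $n$ agents and rational values has the following properties, both for A-payments and for B-payments.*

*(i) In every solution of subsidy minimization within a factor $\rho$ of the optimum, the payments generate a field that contains $\alpha$, and so do the probabilities.*

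*(ii) With rent $4n$, utility maximization is feasible, and the conclusion of (i) holds for all its feasible solutions.*

*Proof.* Apply Theorem 4.1 to the system $\Phi$ of Theorem 2.2, with $\Lambda=28n\lceil\rho\rceil$. As in the proof of Theorem 4.6, the minimum subsidy is at most $4n$ and utility maximization is feasible. All solutions considered in (i) and (ii) thus have spread less than $\Lambda$. By Theorem 4.1(ii), the system $\Phi$ has a solution in each of the two fields. Hence both fields contain $\alpha$. ∎

For a concrete case, take the system $u=1$, $y+u=x$, $x\cdot y=1$. In every $\rho$-approximate solution of the resulting instance, two payments differ by exactly $(1+\sqrt5)/2$.

## 5 Interim envy-freeness vs. Nash social welfare

In this section there are no payments. The average Nash social welfare of an allocation is
$$\mathsf{avN}(A)=\Big(\prod_i v_i(A_i)\Big)^{1/n}.$$
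For an instance that admits an iEF lottery, divide the maximum of $\mathsf{avN}$ by the largest expectation of $\mathsf{avN}$ under an iEF lottery. The *price of iEF* is the supremum of this ratio over instances with $n$ agents. Rescaling a valuation changes neither the ratio nor the set of iEF lotteries, so our bounds also hold for normalized valuations.

Proportionality implies that the price is at most $n$ [8]. We use twins to show that this is asymptotically exact.

**Theorem 5.1.** *For additive valuations, the price of iEF with respect to the average Nash social welfare is at least $n-O(\sqrt n\log n)$.*

*Proof.* Let $n\ge15$, and let $k\ge3$ be the largest integer with $k^2+2k\le n$. Put $h=k(k-1)$ and $\eta=1/(nh)$. The instance has three kinds of agents. All values not mentioned are 0.

- There are $k$ groups of $k$ *members*. Each member $i$ comes with two items, a private item $a_i$ that she values at 1 and a favourite $g_i$ that she values at $h$.
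- Each group has two *auditors*, who are twins. They come with two items that both of them value at 1. Number the $2k$ items of the group's members from 1 to $2k$. The auditors value the $r$-th of them at $1-\eta2^{-r}$ if it is private, and at $2-\eta2^{-r}$ if it is a favourite.
- Each remaining agent comes with one item that she values at 1.

An iEF lottery exists. Give each member her private item, and give each other agent one item of her own. Give each favourite $g_i$, independently, to a uniformly random one of the $h$ members outside the group of $i$. Everyone has value 1. By independence, a member's conditional expected value for any other bundle is at most $h\cdot\frac1h=1$. An auditor values the bundles of her twin and of her group's members at most 1. Her expected value for any other bundle is at most $2k/h\le1$. The remaining agents value all other bundles at 0.

Now consider any iEF lottery. By Lemma 3.1, the two auditors of a group always have the same value. Each of these values is an integer minus a sum of distinct terms $\eta2^{-r}$, and this sum is less than 1. So the two sums are equal. They use disjoint sets of exponents, and hence both are empty. By proportionality, each auditor therefore holds exactly one of the auditors' two items and has value 1.

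By proportionality again, member $i$ always holds $a_i$ or $g_i$. Her auditors thus have expected value at least $1-\eta+\Pr[g_i\in A_i]$ for her bundle. By iEF this is at most 1, so $\Pr[g_i\in A_i]\le\eta$. Every agent consequently has expected value at most $1+h\eta=1+1/n$. By the AM–GM inequality, $\mathbb E[\mathsf{avN}]\le1+1/n$.

On the other hand, giving each member both of her items and each other agent one item of her own yields $\mathsf{avN}\ge h^{k^2/n}$. Both $n-k^2$ and $n-h$ are $O(\sqrt n)$, so this is at least $n-O(\sqrt n\log n)$. ∎

In matching instances, the leading constant is halved.

**Theorem 5.2.** *In matching instances, the price of iEF with respect to the average Nash social welfare is at most $(n+1)/2$ and at least $n/2-O(\log n)$.*

*Proof.* By proportionality, every allocation in the support of an iEF lottery is a matching in which all agents have positive value.

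For the upper bound, fix an iEF lottery and an optimal allocation $b^*$, which must also be a matching. Let $\mu_i$ be the smallest value that agent $i$ gets in the support, and let $r_i=v_i(b^*(i))/\mu_i$. Let $d_i$ be the number of items other than $b^*(i)$ that agent $i$ can get. Let $D_i$ be the number of agents other than $i$ who can get $b^*(i)$. Then $\sum_id_i=\sum_iD_i$, since both sums count the agent–item pairs that occur in the lottery but not in $b^*$.

Proportionality gives $n\mu_i\ge v_i(\mathcal I)\ge(r_i+d_i)\mu_i$, so $r_i\le n-d_i$. Next, condition on $i$ getting a particular item of value $\mu_i$. Some agent then holds $b^*(i)$ with probability at least $1/(D_i+1)$, so iEF gives $r_i\le D_i+1$. Summing both bounds over all agents yields
$$2\sum_ir_i\le n^2+n.$$
The ratio is at most $(\prod_ir_i)^{1/n}$, which is at most $(n+1)/2$ by the AM–GM inequality.

For the lower bound, let $k=\lfloor(n-2)/4\rfloor\ge1$. There are two teams of $2k$ agents each, and two sets $I_1,I_2$ of $2k$ items each. Every other agent has an item of her own that she values at 1, and two of these agents are auditors. The other non-zero values are as follows, for $t\in\{1,2\}$.

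- A member of team $t$ values each item of $I_t$ at 1. She values one favourite item of $I_{3-t}$ at $2k$. Different members have different favourites.
- Auditor $t$ values half of the items of $I_t$ at 2, and each item of $I_{3-t}$ at 1.

Match each team $t$ to $I_t$ uniformly and independently, and give the other agents their own items. Every agent has value 1, and her conditional expected value for the item of any other agent is 0 or 1. So this lottery is iEF.

In any iEF lottery, the agents outside the teams get their own items, since nobody else values these items. The $4k$ team members therefore share $I_1\cup I_2$, which is worth $4k$ to each auditor. By iEF, an auditor has expected value at most 1 for each member's item, and hence exactly 1. Now, a member of team $t$ gets either an item of $I_t$ or her favourite. Auditor $3-t$ values the former at 1 and the latter at a fixed number different from 1. So no member ever gets her favourite, and $\mathsf{avN}=1$ throughout the support.

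Giving every member her favourite yields $\mathsf{avN}=(2k)^{4k/n}$. Since $4k\ge n-5$, this is at least $n/2-O(\log n)$. ∎

## 6 Open problems

Our hardness results need exact iEF. If (1) may be violated by a rational $\epsilon>0$, subsidies can be rounded down to multiples of $\epsilon$, and a rational lottery then exists by linear programming. It would be interesting to determine the best running time for this relaxation as a function of $n$ and $\epsilon$.

Our reduction for utility maximization uses the requirement of [8] that rent shares be non-negative, together with a rent that is small compared with the values. Does the problem remain $\exists\mathbb R$-complete if shares may be negative, or if the values of each agent sum to the rent?

Finally, Theorem 4.8 uses a constant but large number of agents, and it relies on twins. What is the smallest instance that needs irrational payments? Can rational payments be arbitrarily more expensive when all valuations are far from each other?
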